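# The Phase Transition of Convex Tensor Recovery from Tube-Wise Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Tube-wise sensing, introduced by Wu and Sun, measures each tube of an $n\times n\times n_3$ tensor with its own $m\times n_3$ Gaussian matrix. We locate the phase transition of convex recovery in this model. For $\mu r\le n^{0.3}$, tensor nuclear norm minimization recovers a $\mu$-incoherent tensor of tubal rank $r$ once $m\ge(6+\epsilon)\mu rn_3/n$. The bound has no condition number and no logarithm, it holds down to $m=1$, and the constant 6 is optimal for every $\mu$. For randomly oriented tensors, the transition occurs at the same total number of measurements as under global Gaussian sensing. We also show that every convex regularizer has, at every tensor, a transition determined by a *bottleneck width*, up to an error $O(\sqrt{\log n})$ in $\sqrt m$.

## 1 Introduction

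Tensor compressed sensing (TCS) is well understood when each measurement is a Gaussian functional of the whole tensor. Minimizing the tensor nuclear norm (TNN) then recovers a tensor of tubal rank $r$ from about $6rnn_3$ measurements [4]. More generally, any convex program passes from failure to success at the statistical dimension of its descent cone [5].

Global measurements are often unavailable, for instance when the data are distributed. Wu and Sun [1] therefore proposed a model in which no measurement involves more than one tube.

**Definition 1** (Tube-wise TCS [1]). *For $\mathcal X^\star\in\mathbb R^{n\times n\times n_3}$, the observation $\mathcal Y=\mathcal Z(\mathcal X^\star)$ is given by*
$$\mathcal Y(i,j,:)=Z_{ij}\,\mathcal X^\star(i,j,:),\qquad (i,j)\in[n]^2,$$
*where the matrices $Z_{ij}\in\mathbb R^{m\times n_3}$ have independent $\mathcal N(0,1)$ entries.*

Their guarantee for gradient descent (GD) requires $m\gtrsim(\mu r)^5\kappa^9n_3\log^2(n\vee n_3)/n$, where $\kappa$ is the condition number, and their experiments show a phase transition in the $(n,m)$ plane. This raises a basic question about the model: how many measurements does locality cost? We answer it for convex recovery.

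- **Sharp sample complexity.** TNN minimization needs $6\mu rn_3/n$ measurements per tube to leading order, in the worst case over $\mu$-incoherent tensors (Theorems 1 and 2, Corollary 1). It does not need to know the rank.
- **The cost of locality.** For randomly oriented tensors, tube-wise and global sensing have the same transition. If $n_3\ge n^{0.8}$, this holds at every rank and every $m\ge1$ (Corollary 2).
- **A general transition.** For any convex regularizer and any tensor, the transition is at the squared bottleneck width (Theorem 3). This is sharp to leading order when $m\gg\log n$.
- **Technical analysis.** For bounded $m$, our Gaussian comparison argument is too coarse. We instead construct a least-squares certificate with leverage-dependent weights, and analyze it by leaving out one measurement and then one frequency.

Table 1: Sufficient number of measurements, divided by the number $n^2$ of tubes.

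| Method | Model | Measurements per tube | Constant sharp for the method |
|---|---|---|---|
| TNN [4, 5] | Global | $6rn_3/n$ | Yes, for $r=o(n)$ |
| GD [1] | Tube-wise | $C(\mu r)^5\kappa^9n_3\log^2(n\vee n_3)/n$ | Not established |
| **TNN, this paper** | Tube-wise | $(6+\epsilon)\mu rn_3/n$ | Yes |
| **TNN, random tensors** | Tube-wise | $(6+\epsilon)rn_3/n$ | Yes |

**Related works.**

- **TCS under the t-SVD.** Within the algebra of [3], slice-wise sensing is studied in [2]. Recent analyses of small initialization and of the loss landscape [7, 8] concern global sensing.
- **Block-diagonal sensing.** Restricted isometry bounds appear in [9]. Monajemi and Donoho [10] study transitions for sparse recovery, where the program splits over blocks. The case $m=1$ is snapshot compressive imaging, with compression-based guarantees in [11].
- **Gaussian comparison.** Theorem 3 uses Gordon's inequality [12] in both directions, as in the work of Stojnic and in [13]. Summing comparison processes over independent blocks appears in [14]. Here there may be far more blocks than measurements per block.
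- **Certificates.** Candès and Recht [6] obtained the global constant from a least-squares certificate. Their argument uses independence of the measurements on the tangent space and its complement, which fails here. Control through row and column norms goes back to [15]. For matrix completion, order-optimal nuclear norm guarantees were obtained recently [16, 17]. Our resolvent analysis follows the method of deterministic equivalents [18], and weights like ours are used to remove inversion bias in sketching [19].

## 2 Preliminaries

**Notations.** Tubes are indexed by $p=(i,j)$, and $\mathcal X_p\in\mathbb R^{n_3}$ is a tube of $\mathcal X$. The coordinate projection onto a set $\Omega$ of tubes is $P_\Omega$. Tensors written in lower case are regarded as Euclidean vectors.

Limits are taken as $n\to\infty$, with $\epsilon$ and the exponent $K\ge1$ below fixed. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. We write $\xi\prec b$, or $\xi=O_\prec(b)$, if $|\xi|\le n^cb$ w.o.p. for every $c>0$. These bounds are uniform in all indices, so they survive polynomial union bounds.

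**Basics of t-SVD algebra.** Let $X^{(k)}$ be the $k$-th frontal slice of $\mathcal X$ after the unitary DFT along tubes. Up to normalization, the TNN and the spectral norm are
$$\|\mathcal X\|_*=\sum_k\|X^{(k)}\|_*,\qquad \|\mathcal X\|=\max_k\|X^{(k)}\|.$$
A *frequency class* consists of a frequency and its conjugate. The classes split the space of real tensors orthogonally. A standard Gaussian tensor has independent class components, whose slices are standard real or complex Gaussian matrices.

Let $\mathcal X^\star\ne0$. Let $U_k,V_k$ contain the singular vectors of $X^{\star(k)}$, which has rank $r_k$, and let $r=\max_kr_k$ be the tubal rank. Define $\mathcal E$ by $E^{(k)}=U_kV_k^*$. The projection $P$ onto the tangent space $T$ acts on slice $k$ by
$$M\mapsto MV_kV_k^*+U_kU_k^*M(I-V_kV_k^*).\tag{1}$$
With $P^\perp=I-P$, the subdifferential of the TNN at $\mathcal X^\star$ is
$$\mathcal K=\{\mathcal V:\ P\mathcal V=\mathcal E,\ \|P^\perp\mathcal V\|\le1\}.$$

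Put $u_{ik}=\|U_k(i,:)\|^2$ and $v_{jk}=\|V_k(j,:)\|^2$, and define
$$\lambda_1=\max_i\sum_ku_{ik},\quad \lambda_2=\max_j\sum_kv_{jk},\quad \lambda=\lambda_1+\lambda_2,\quad \bar\lambda=\frac1n\sum_kr_k.$$
Both maxima are over sums whose average is $\bar\lambda$. Also $\|\mathcal E\|_F^2=n\bar\lambda$.

## 3 Tube-wise TCS via convex programming

Consider the program
$$\min_{\mathcal X}\|\mathcal X\|_*\quad\text{subject to}\quad\mathcal Z(\mathcal X)=\mathcal Y.\tag{2}$$
It *succeeds* if $\mathcal X^\star$ is its unique solution, and *fails* otherwise.

**Assumption 1.** *All $u_{ik},v_{jk}$ are at most $\mu r/n$, where $\mu r\le n^{0.3}$. Moreover $n_3\le n^K$.*

**Remark 1.** This is the incoherence condition of [1], in the normalization used in its proofs. The guarantee of [1] allows $m<n_3$ only when $\mu r\lesssim n^{0.2}$. We impose no condition on the singular values, and the ranks $r_k$ may differ.

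**Theorem 1** (Success). *Under Assumption 1, program (2) succeeds w.o.p. for every $m\ge1$ with*
$$m\ge(1+\epsilon)\Big[\lambda_1+\lambda_2+\big(\sqrt{\lambda_1}+\sqrt{\lambda_2}\big)^2\Big].\tag{3}$$

**Theorem 2** (Failure). *Let Assumption 1 hold and $0<\epsilon\le0.1$. Suppose all sums $\sum_ku_{ik}$ and $\sum_kv_{jk}$ lie in $(1\pm\epsilon/10)\bar\lambda$. If $1\le m\le6(1-\epsilon)\bar\lambda$, then w.o.p. $\mathcal X^\star$ is not a solution of (2).*

**Corollary 1** (Worst-case threshold). *Let $\mu\geq 1$, $\mu r\le n^{0.3}$ and $n_3\le n^K$. If $m\ge(6+\epsilon)\mu rn_3/n$, then (2) succeeds w.o.p. for each fixed $\mu$-incoherent tensor of tubal rank $r$. If $1\le m\le(6-\epsilon)\mu rn_3/n$, it fails w.o.p. for one such tensor with $\kappa=1$.*

Now replace the TNN in (2) by any finite convex function $f$. Let
$$\mathcal D=\{x:\|x\|\le1,\ f(\mathcal X^\star+x)\le f(\mathcal X^\star)\}.$$

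**Definition 2** (Bottleneck width). *For a tensor $\mathcal G$, let*
$$b(\mathcal G)=\sup\big\{s\ge0:\ \text{some }x\in\mathcal D\setminus\{0\}\text{ has }\langle\mathcal G_p,x_p\rangle\ge s\|x_p\|\text{ for all }p\big\},$$
*with $\sup\emptyset=0$. The bottleneck width is $\omega=\mathbb E\,b(\mathcal G)$, where $\mathcal G$ is standard Gaussian.*

For a single tube, $\omega$ is the usual Gaussian width of the descent cone. In general, a descent direction is scored by its worst tube.

**Theorem 3** (General transition). *Let $f,\mathcal X^\star,n,n_3$ be arbitrary, $0<\varrho<1$, and $\tau=\sqrt{2\log(3n^2/\varrho)}$.*

1. *If $\sqrt{m-1}\ge\omega+3\tau$, the program succeeds with probability at least $1-\varrho$.*
2. *If $\sqrt{m+1}\le\omega-3\tau$, it fails with probability at least $1-\varrho$.*

Call $\mathcal X^\star$ *randomly oriented* if all $r_k=r$ and the $U_k,V_k$ are independent and Haar distributed across frequency classes. They are real for self-conjugate frequencies and complex otherwise. This covers the synthetic tensors of [1]. By [5], global Gaussian sensing has its TNN transition, to leading order, at
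$$M_g=\min_{s\ge0}\mathbb E\operatorname{dist}^2(\mathcal G,s\mathcal K).$$

**Corollary 2** (No cost of locality). *Let $\mathcal X^\star$ be randomly oriented and $n_3\le n^K$. Suppose $r\le n^{1/4}$ or $rn_3\ge n^{1.01}$. Then, for $m\ge1$, program (2) succeeds w.o.p. if $mn^2\ge(1+\epsilon)M_g$, and fails w.o.p. if $mn^2\le(1-\epsilon)M_g$.*

*Sample complexity.* Condition (3) involves only leverage scores summed over frequencies. These sums can be nearly constant even when $\mu$ is large, which is why $\mu$ disappears for random tensors.

*A single snapshot.* For $m=1$ and $r\le n^{1/4}$, the transition for random tensors is at $n_3=n/(6r)$. The proofs apply unchanged to any real orthogonal transform in place of the DFT. With the identity transform, $n/(6r)$ is the number of random rank-$r$ frames that (2) recovers from one snapshot with Gaussian masks.

## 4 Theoretical analysis

This section reduces Theorem 1 to two propositions, proved in Appendix A. Theorems 2 and 3 are proved in Appendices B and C. Cited tools are stated in Appendix D.

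We may assume $m\le n_3$, since otherwise $\mathcal Z$ is almost surely injective. Set
$$\nu=2\mu r/n\le2n^{-0.7},\qquad\delta=\nu/m.$$
Index the measurements by $\alpha=(p,s)$ with $s\in[m]$. Let $z_\alpha$ be the tensor supported on tube $p$ that equals row $s$ of $Z_p/\sqrt m$ there. The vectors $a_\alpha=Pz_\alpha\in T$ are independent centered Gaussians with covariances $\Sigma_\alpha=PP_pP/m$.

The operator $P_pPP_p$ has eigenvalues $u_{ik}+v_{jk}-u_{ik}v_{jk}\le\nu$ on tube $p$. Hence
$$\sum_\alpha\Sigma_\alpha=I_T,\qquad\|\Sigma_\alpha\|\le\delta,\qquad\ell_\alpha:=\operatorname{tr}\Sigma_\alpha\le\lambda/m.\tag{4}$$

Let $A$ have rows $a_\alpha$. With weights $\theta_\alpha=1/(1-\ell_\alpha)$, $\Theta=\operatorname{diag}(\theta_\alpha)$ and $\eta=n^{-100K}$, define
$$R=(A^*\Theta A+\eta)^{-1},\qquad x=R\mathcal E,\qquad y=\Theta Ax,\qquad\mathcal V=\sum_\alpha y_\alpha z_\alpha.\tag{5}$$
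The weights make $\mathbb ER$ close to the identity even when the leverage scores are uneven.

**Proposition 1.** *Let Assumption 1 hold, $\lambda\le0.9m$, and $1/\theta_\alpha=1-\ell_\alpha+O(\delta)$. Then w.o.p.:*

- *(a) $cI\preceq A^*A\preceq CI$ and $\langle\mathcal E,x\rangle=(1+o(1))\|\mathcal E\|_F^2$;*
- *(b) the array $(\|y_p\|^2/m)$ has row sums at most $\frac{\lambda_1}{m-\lambda}+o(1)$ and column sums at most $\frac{\lambda_2}{m-\lambda}+o(1)$;*
- *(c) its entries are $O_\prec(n^{-0.4})$;*
- *(d) the diagonal entries of $\Theta-\Theta ARA^*\Theta$ are $1+O_\prec(\sqrt\delta)$.*

Part (d) ensures that the feedback of a frequency on itself stays in $T$, up to a small error. Outside $T$, each slice of $\mathcal V$ is then close to a Gaussian matrix with a variance profile as in (b).

**Proposition 2.** *Let Assumption 1 hold and $\lambda\le0.9m$. Then w.o.p.*
$$\|P^\perp\mathcal V\|\le\frac{\sqrt{\lambda_1}+\sqrt{\lambda_2}}{\sqrt{m-\lambda}}+o(1).$$

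*Proof of Theorem 1.* Condition (3) gives $\lambda\le m/2$, and Proposition 2 gives $\|P^\perp\mathcal V\|\le(1+\epsilon)^{-1/2}+o(1)$. We have $P\mathcal V=\mathcal E-\eta x$. Adding $\eta A(A^*A)^{-1}x$ to $y$ changes $\mathcal V$ by $o(1)$ and makes $P\mathcal V=\mathcal E$.

Any nonzero $\Delta\in\ker\mathcal Z$ is orthogonal to $\mathcal V$, so
$$\|\mathcal X^\star+\Delta\|_*-\|\mathcal X^\star\|_*\ge\langle\mathcal E,\Delta\rangle+\|P^\perp\Delta\|_*\ge(1-\|P^\perp\mathcal V\|)\|P^\perp\Delta\|_*.$$
This is positive because $\mathcal Z$ is injective on $T$, by (a). ∎

## 5 Conclusion and future work

We determined the sharp worst-case sample complexity of TNN minimization under tube-wise sensing, showed that it matches global sensing for random tensors, and characterized the transition for general convex regularizers.

Three questions remain open. For tensors with uneven summed leverage scores and $m=O(\log n)$, we have the sufficient condition (3) but not the exact transition of each instance. We do not know how far the exponent $0.3$ in Assumption 1 can be raised. The transition of the gradient method of [1] is also undetermined.

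# Appendices

## A Proofs for the certificate

Since $\|R\|\le1/\eta$, every variable below has polynomially bounded moments. Exceptional events therefore contribute $O(n^{-D})$ to expectations. We omit these errors and those carrying a factor $\eta$.

### A.1 Proof of Proposition 1

**Step 1: leaving out one measurement.** Let $R^\alpha$ and $x^\alpha$ be defined without row $\alpha$, and let $\mathbb E_\alpha$ average over that row. When $\alpha$ is fixed, write $\Sigma=\Sigma_\alpha$ and $a=a_\alpha=\Sigma^{1/2}g$, with $g$ standard Gaussian.

We have $\mathbb EA^*A=I$ and $\mathbb EAA^*=\operatorname{diag}(\ell_\alpha)\preceq0.9I$. Apply Lemma 1, with and without row $\alpha$. This gives the first claim of (a), and shows that $\|R\|,\|R^\alpha\|,\|a\|\le C$ w.o.p. In particular $\mathbb E\|x\|^2\le Cmn$.

Put $d_\alpha=(\theta_\alpha^{-1}+\langle a,R^\alpha a\rangle)^{-1}\le C$. The Sherman–Morrison formula gives
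$$R=R^\alpha-d_\alpha R^\alpha aa^*R^\alpha,\quad \theta_\alpha Ra=d_\alpha R^\alpha a,\quad y_\alpha=d_\alpha\langle a,x^\alpha\rangle,\quad x=x^\alpha-y_\alpha R^\alpha a.\tag{6}$$
The diagonal entries in (d) are exactly the $d_\alpha$.

If $h$ is independent of $a$, then $\langle a,h\rangle\prec\|\Sigma^{1/2}h\|$. So for deterministic $u$,
$$\|\Sigma^{1/2}Ru\|=(1+O_\prec(\sqrt\delta))\|\Sigma^{1/2}R^\alpha u\|.\tag{7}$$
For deterministic $M$, the gradient of $\operatorname{tr}MR$ in $g$ is $-\theta_\alpha\Sigma^{1/2}R(M+M^*)Ra$. Summed over $\alpha$, the squared norms are w.o.p. at most $C\delta\|M\|_F^2$. Lemma 2(i) and (6) yield
$$\operatorname{tr}M(R-\mathbb ER)\prec\sqrt\delta\|M\|_F,\qquad\operatorname{tr}M(R-R^\alpha)\prec\|M\|.\tag{8}$$

**Step 2: the mean of $R$.** Let $\bar R=\mathbb ER$ and $\bar d_\alpha=(\theta_\alpha^{-1}+\operatorname{tr}\Sigma\bar R)^{-1}$. Let $M=\Sigma^{1/2}R^\alpha\Sigma^{1/2}$, so that $\|M\|\prec\delta$ and $\|M\|_F^2\prec\delta$. By (8), $\operatorname{tr}M=\operatorname{tr}\Sigma\bar R+O_\prec(\delta)$.

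As a function of $g$, $d_\alpha=(\theta_\alpha^{-1}+g^*Mg)^{-1}$ has Hessian of norm at most $C\|M\|$. A Taylor expansion in $g^*Mg$ gives $\mathbb E_\alpha d_\alpha=\bar d_\alpha+O_\prec(\delta)$. Gaussian integration by parts gives $\mathbb E_\alpha[d_\alpha(gg^*-I)]=\mathbb E_\alpha\nabla^2d_\alpha$. Therefore
$$\mathbb E_\alpha[d_\alpha aa^*]=\Sigma^{1/2}\big(\bar d_\alpha I+O_\prec(\delta)\big)\Sigma^{1/2}.\tag{9}$$

By (6), $I-\eta R=\sum_\alpha d_\alpha R^\alpha a_\alpha a_\alpha^*$. For unit vectors $u,v$, it follows that
$$\langle u,v\rangle=\sum_\alpha\mathbb E\Big[\bar d_\alpha\langle R^\alpha u,\Sigma_\alpha v\rangle+O_\prec(\delta)\|\Sigma_\alpha^{1/2}R^\alpha u\|\|\Sigma_\alpha^{1/2}v\|\Big].$$
Replacing $R^\alpha$ by $R$ in the main term adds an error of the same form, because
$$\langle(R^\alpha-R)u,\Sigma v\rangle=d_\alpha\langle a,R^\alpha u\rangle\langle a,R^\alpha\Sigma v\rangle.$$
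Now (4), (7) and Cauchy–Schwarz give $\|\bar RB-I\|\prec\delta$, where $B=\sum_\alpha\bar d_\alpha\Sigma_\alpha$.

The spectrum of $B$ lies between $\min\bar d_\alpha$ and $\max\bar d_\alpha$, and $|1/\bar d_\alpha-1|\le0.9\|\bar R-I\|+O(\delta)$. Hence $\|\bar R-I\|\le0.9\|\bar R-I\|+O_\prec(\delta)$. Together with Lemma 2(ii), this proves
$$\|\bar R-I\|\prec\delta,\qquad\bar d_\alpha=1+O_\prec(\delta),\qquad d_\alpha=1+O_\prec(\sqrt\delta).\tag{10}$$
Part (d) follows. The second claim of (a) follows from (8) with $M=\mathcal E\mathcal E^*$.

**Step 3: second moments.** Let $\Omega$ be a row of tubes, a column of tubes, or a single tube. Define
$$Q=PP_\Omega P,\qquad q_\alpha=\operatorname{tr}Q\Sigma_\alpha,\qquad e_\alpha=\mathbb E\langle x,\Sigma_\alpha x\rangle=\mathbb E\|x_p\|^2/m,$$
$$\phi=\mathbb E\|P_\Omega x\|^2,\qquad\phi_0=\|P_\Omega\mathcal E\|_F^2,\qquad\psi=\sum_\alpha e_\alpha q_\alpha.$$
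We show that $\phi$ is essentially at most $\phi_0+\psi$. The errors involve
$$\xi_\alpha=\|\Sigma^{1/2}x^\alpha\|,\qquad\zeta_\alpha=\|\Sigma^{1/2}Qx^\alpha\|,\qquad\beta_\alpha=\sqrt\delta\,\|Q\Sigma^{1/2}\|+\delta\sqrt{q_\alpha}.$$
Note that $\|Q\Sigma^{1/2}\|_F^2\le q_\alpha$. By (6), (7) and (10), both $\mathbb E\xi_\alpha^2$ and $\mathbb Ey_\alpha^2$ equal $(1+o(1))e_\alpha$. Consequently
$$\sum_\alpha\mathbb E\xi_\alpha^2\le Cmn,\qquad\sum_\alpha\mathbb E\zeta_\alpha^2\le C(\phi+\psi),\tag{11}$$
where the second bound uses $x^\alpha=x+y_\alpha R^\alpha a$.

Pair the identity $\sum_\alpha y_\alpha a_\alpha=\mathcal E-\eta x$ with $Qx$, and use (6):
$$\langle Qx,\mathcal E-\eta x\rangle=\sum_\alpha y_\alpha\langle a_\alpha,Qx^\alpha\rangle-\sum_\alpha y_\alpha^2\langle a_\alpha,QR^\alpha a_\alpha\rangle.\tag{12}$$
By (10), the left side has mean $\phi_0+O_\prec(\delta\sqrt{mn\phi_0})$.

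*The first sum.* By (9) and (10),
$$\mathbb E_\alpha\,y_\alpha\langle a,Qx^\alpha\rangle=\langle\Sigma x^\alpha,Qx^\alpha\rangle+O_\prec(\delta\xi_\alpha\zeta_\alpha).$$
The difference $\langle\Sigma x,Qx\rangle-\langle\Sigma x^\alpha,Qx^\alpha\rangle$ consists, up to sign, of the three terms
$$y_\alpha\langle a,R^\alpha\Sigma Qx^\alpha\rangle\prec\delta\xi_\alpha\zeta_\alpha,\quad y_\alpha\langle a,R^\alpha Q\Sigma x^\alpha\rangle\prec\beta_\alpha\xi_\alpha^2,\quad y_\alpha^2\langle\Sigma R^\alpha a,QR^\alpha a\rangle\prec\beta_\alpha\xi_\alpha^2.$$
Up to these errors, the first sum in (12) has mean $\sum_\alpha\mathbb E\langle\Sigma_\alpha x,Qx\rangle=\phi$.

*The second sum.* Let $M=\Sigma^{1/2}QR^\alpha\Sigma^{1/2}$. Then $\|M\|\prec\beta_\alpha$ and $\|M\|_F\prec\sqrt{\delta q_\alpha}$. Since $\|\Sigma Q\|_*\le\sqrt{q_\alpha}$ and $\|\Sigma Q\|_F\le\sqrt{\delta q_\alpha}$, estimates (8) and (10) give $\operatorname{tr}M=q_\alpha+O_\prec(\beta_\alpha)$. Wick's formula gives
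$$\mathbb E_\alpha\langle a,x^\alpha\rangle^2g^*Mg=\xi_\alpha^2\big(\operatorname{tr}M+O(\|M\|)\big).$$
Also $(d_\alpha^2-1)g^*Mg\prec\sqrt\delta\,q_\alpha+\beta_\alpha$, by Lemma 2(ii). Thus the term with index $\alpha$ has conditional mean $\xi_\alpha^2[(1+o(1))q_\alpha+O_\prec(\beta_\alpha)]$.

Summing the errors with (11) and Cauchy–Schwarz, we obtain
$$\phi\le\phi_0+(1+o(1))\psi+O_\prec\Big(\delta\sqrt{mn(\phi_0+\phi+\psi)}+\Gamma\Big),$$
where
$$\Gamma=\frac{\sqrt\nu}{m}\sum_p\|P_\Omega PP_p\|\,\mathbb E\|x_p\|^2.$$
As $\delta^2mn\le4n^{-0.4}$, the AM–GM inequality gives
$$\phi\le(1+o(1))(\phi_0+\psi)+O_\prec(n^{-0.4}+\Gamma).\tag{13}$$

*Rows and columns.* Let $\Omega$ be the row $i$ with the largest $\phi$, so $\phi_0\le\lambda_1$. For $p=(i',j)$, formula (1) gives
$$\|P_\Omega PP_p\|_F^2\le\sum_k\Big(\mathbf 1_{i=i'}v_{jk}+|(U_kU_k^*)_{ii'}|^2\Big).$$
Summing against $\mathbb E\|x_p\|^2/m$ yields $\psi\le(\lambda_2+\lambda_1)\phi/m$. For $i'\ne i$, formula (1) also gives $\|P_\Omega PP_p\|\le\nu$. Hence $\Gamma\le\sqrt\nu\,\phi+Cn\nu^{3/2}$, and $n\nu^{3/2}=O(n^{-0.05})$. Now (13) implies
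$$\frac\phi m\le\frac{\lambda_1}{m-\lambda}+o(1).\tag{14}$$
Columns are symmetric.

*Single tubes.* Let $\Omega$ be the tube with the largest $\phi$. Then $\phi_0\le\sum_ku_{ik}v_{jk}\le\nu m$ and $\psi\le0.9\phi$. The norm $\|P_\Omega PP_p\|$ is always at most $\nu$. It is at most $\nu^2$ unless $p$ shares a row or column with $\Omega$. By (14), $\Gamma\le C(\nu^{3/2}+n\nu^{5/2})=O(\nu)$. So (13) gives
$$\max_p\mathbb E\|x_p\|^2\prec mn^{-0.4}.\tag{15}$$

**Step 4: concentration.** Let $L=\max_p\|x_p\|$. By (6) and (7), $\|y_p\|\prec\|x_p\|$. Along a unit direction in the entries of the $Z_p$,
$$\dot x=-R(\dot A^*y+A^*\Theta\dot Ax),\qquad\dot y=\Theta(\dot Ax+A\dot x).$$
The block structure gives $\|\dot A^*y\|\le\max_p\|y_p\|/\sqrt m$ and $\|\dot Ax\|\le L/\sqrt m$. The derivatives of $x$ and $y$ therefore have operator norm $O_\prec(L/\sqrt m)$.

Since $\|P_pP\|\le\sqrt\nu$, the gradient of $\|x_p\|$ is $O_\prec(\sqrt\delta L)$. For each fixed $q$, Lemma 2(i) and (15) give
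$$\|L\|_{L^q}\le n^{2/q+o(1)}\big(\sqrt m\,n^{-0.2}+\sqrt\delta\,\|L\|_{L^q}\big).$$
For large $q$ the last term can be absorbed. Hence $L\prec\sqrt m\,n^{-0.2}$, which proves (c).

The norm of $y$ on a row or column thus has gradient $O_\prec(n^{-0.2})$. Its mean square is $(1+o(1))\phi$. Lemma 2(i) and (14) prove (b). ∎

### A.2 Proof of Proposition 2

Fix a frequency class $k$. Let $G$ be the restriction of $\mathcal Z/\sqrt m$ to this class, let $\mathcal E_k$ be the class component of $\mathcal E$, and let $A_k$ be the restriction of $G$ to $T$. The map $G$ is block diagonal with blocks of size $m\times1$ or $m\times2$, so $\|G\|\prec1$.

Delete this class, keep the same weights, and denote the objects in (5) by $A_-,R_-,y^-$. They are independent of $G$. Each $\ell_\alpha$ changes by at most $2\delta$, so Proposition 1 applies. Condition on an outcome satisfying its conclusions, and put
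$$\Pi=\Theta-\Theta A_-R_-A_-^*\Theta.$$
Then $0\preceq\Pi\preceq CI$ and $\Pi_{\alpha\alpha}=1+O_\prec(\sqrt\delta)$.

Let $t$ be the class component of $x$. Eliminating the other components in (5) gives $y=y^-+\Pi Gt$. With $W=G^*y^-$, the class component of $\mathcal V$ is
$$W+G^*\Pi Gt,\qquad\text{where}\qquad(A_k^*\Pi A_k+\eta)t=t^0:=\mathcal E_k-PW.\tag{16}$$

The slice of $W$ has independent centered Gaussian entries with variances $\|y_p^-\|^2/m$. By Proposition 1(b),(c) and Lemma 1,
$$\|W\|\le\frac{\sqrt{\lambda_1}+\sqrt{\lambda_2}}{\sqrt{m-\lambda}}+o(1).\tag{17}$$
Hence $\|t^0\|_F\le C\sqrt r$. All entries of $U_kU_k^*$, $V_kV_k^*$ and $E^{(k)}$ have modulus at most $\nu$. The variance profile of $W$ has bounded row and column sums. Therefore the slice entries of $PW$ have variance $O(\nu^2)$.

Below, $G'$ and $G''$ are independent copies of $G$, and $A_k'$ corresponds to $G'$. Let $b_\alpha$ be row $\alpha$ of $\Pi A_k'$. It is Gaussian with $\mathbb E\|b_\alpha\|^2\le2\delta\sum_\beta\Pi_{\alpha\beta}^2$, so $\|b_\alpha\|\prec\sqrt\delta$.

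**Replacing $t$ by $t^0$.** The operator $\mathbb E[G^*\Pi G]$ multiplies each tube by an average of diagonal entries of $\Pi$. It therefore equals $I+O_\prec(\sqrt\delta)$.

Given $G'$, the Gaussian matrix $Y=A_k^*\Pi A_k'$ satisfies
$$\|\mathbb EYY^*\|\le\max_\alpha\|b_\alpha\|^2\prec\delta,\qquad\|\mathbb EY^*Y\|\le2\delta\|\Pi A_k'\|^2\prec\delta.$$
Lemma 2(iii),(iv) gives $\|A_k^*\Pi A_k-I\|\prec\sqrt\delta$. By (16),
$$\|G^*\Pi G(t-t^0)\|_F\prec\sqrt{\delta r}\prec n^{-0.2}.$$

**The remaining polynomial.** Apply Lemma 2(iv) to both terms of
$$G^*\Pi Gt^0=G^*\Pi G\mathcal E_k-G^*\Pi GPG^*y^-.$$
There are four contributions.

1. Contracting the first two Gaussian factors gives $\mathbb E[G^*\Pi G]t^0$. This differs from $t^0$ by $O_\prec(\sqrt{\delta r})$ in Frobenius norm.
2. Contracting the last two factors of the cubic term gives $G^*\Pi\,\mathbb E[A_kA_k^*]y^-$. The expectation is diagonal with entries at most $2\delta$. The Frobenius norm is thus $O_\prec(\delta\|y^-\|)$, and $\delta\|y^-\|\le C\delta\sqrt{mn}=O(n^{-0.2})$.
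3. Contracting its first and third factors gives a tensor distributed as $m^{-1}\sum_{\alpha=(p,s)}y_\alpha^-P_pb_\alpha$. Since $b_\alpha\in T$, we have $\|P_pb_\alpha\|\prec\sqrt{\nu\delta}$. Tube $p$ has norm $O_\prec(\delta\|y_p^-\|)$, so the bound in item 2 applies.
4. The decoupled terms are $G^*\Pi G't''$, with $t''=\mathcal E_k$ or $t''=PG''^*y^-$. The slice entries of $t''$ are $O_\prec(\nu)$, so the coordinates of $\Pi G't''$ are $O_\prec(\nu/\sqrt m)$. Applying $G^*$ gives independent Gaussian entries of variance $O_\prec(\nu^2)$. The spectral norm is $O_\prec(\nu\sqrt n)=O_\prec(n^{-0.2})$.

The class component of $\mathcal V$ is therefore $W+t^0+O_\prec(n^{-0.2})$ in spectral norm. The map $P^\perp$ annihilates $t^0$ and does not increase that norm. Estimate (17) and a union bound over classes finish the proof. ∎

## B Proofs for the converse

### B.1 Proof of Theorem 2

If $\mathcal X^\star$ is a solution, it remains one when measurements are added. By doubling $m$ repeatedly, we may assume
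$$3(1-\epsilon)\bar\lambda<m\le6(1-\epsilon)\bar\lambda.$$
Then $\lambda\le0.9m$, so Proposition 1 applies. With $\ell_{\min}=\min_\alpha\ell_\alpha$, we have $m\ell_{\min}\ge(2-\epsilon/5-o(1))\bar\lambda$.

Also $m\le6rn_3/n\le6n^{-0.7}n_3$. Hence w.o.p. all singular values of all $Z_p$ lie in $[\sqrt{n_3/2},2\sqrt{n_3}]$.

**Step 1: every certificate has large energy.** Suppose $\mathcal X^\star$ is a solution. Then $\mathcal V(w):=\sum_\alpha w_\alpha z_\alpha\in\mathcal K$ for some $w$.Put $S_p=\|w_p\|^2/m$. Each slice of $\mathcal V(w)$ has norm at most one, so each row or column of tubes has energy at most $n_3$. Thus $S$ has row and column sums at most 2.

Call $p$ *heavy* if $S_p>n^{-0.35}$. There are at most $2n^{1.35}$ heavy tubes. Let $w'$ be $w$ with these tubes set to zero.

For $x$ as in (5), we have
$$\langle w,Ax\rangle=\langle\mathcal E,x\rangle=(1+o(1))n\bar\lambda.$$
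By Proposition 1(c), the heavy tubes contribute
$$O_\prec\Big(\sqrt{mn}\cdot\sqrt{n^{1.35}\,mn^{-0.4}}\Big)=o(n\bar\lambda).$$
Moreover, (5) gives $\|Ax\|^2\le(1-\ell_{\min})\langle\mathcal E,x\rangle$. By Cauchy–Schwarz,
$$\frac{\|w'\|^2}{mn}\ge\frac{(1-o(1))\bar\lambda}{m-m\ell_{\min}}\ge\frac{1-o(1)}{4-5.8\epsilon}\ge\frac{1+\epsilon}4.\tag{18}$$
Let $\mathcal W$ be the deterministic set of all $w$ with $\|w'\|^2\ge(1+\epsilon)mn/4$ whose profile $S$ has row and column sums at most 2.

**Step 2: a fixed $w\in\mathcal W$ is unlikely to have small slices.** Let $M$ be one slice of $\mathcal V(w')$. All terms in the Wick expansion of $\mathbb E\operatorname{tr}(MM^*)^q$ are nonnegative. Each noncrossing pairing gives a sum over labelings of a tree with $q$ edges. Lemma 3 gives
$$\mathbb E\operatorname{tr}(MM^*)^q\ge\frac n{q+1}\binom{2q}q\Big(\frac{1+\epsilon}4\Big)^q\ge2n(1+\epsilon/5)^{2q}$$
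for a large constant $q=q(\epsilon)$.

By Lemma 1, $\|M\|\le3$ w.o.p. The expected number of singular values above $1+\epsilon/5$ is therefore at least $c_\epsilon n$. So the Frobenius distance from $M$ to the spectral ball of radius $1+\epsilon/10$ has mean at least $c_\epsilon\sqrt n$.

This distance is $n^{-0.175}$-Lipschitz in the underlying Gaussians. Gaussian concentration gives
$$\mathbb P(\|M\|\le1+\epsilon/10)\le\exp(-c_\epsilon n^{1.35}).$$
By Anderson's inequality, adding the independent heavy entries cannot increase this probability. There are at least $n_3/2$ independent classes, so
$$\mathbb P(\|\mathcal V(w)\|\le1+\epsilon/10)\le\exp(-c_\epsilon n_3n^{1.35}).\tag{19}$$

**Step 3: a union bound.** The set $\mathcal W$ lies in a ball of radius $\sqrt{2mn}$ in dimension $mn^2$. It contains an $n^{-K}$-net of log-cardinality
$$O(mn^2\log n)=O(n_3n^{1.3}\log n).$$
By (19), w.o.p. every net point has $\|\mathcal V(w)\|>1+\epsilon/10$. The map $w\mapsto\mathcal V(w)$ is $2\sqrt{n_3}$-Lipschitz. Hence $\|\mathcal V(w)\|>1$ on all of $\mathcal W$, which contradicts Step 1. ∎

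### B.2 Proof of Corollary 1

The first claim follows from Theorem 1, since $\lambda_1,\lambda_2\le\mu rn_3/n$.

For the second, let $n'=\lceil n/\mu\rceil$. Choose $U\in\mathbb R^{n'\times r}$ with orthonormal columns and equal row norms, such as a real harmonic frame. Let every slice equal $UU^*$, padded with zeros. This tensor is $\mu$-incoherent.

Since $r\le(n')^{0.3}$ and $n_3\le(n')^{2K}$, Theorem 2 applies to its $n'\times n'$ block, with $\bar\lambda=rn_3/n'$. It gives a feasible perturbation of the block that lowers the TNN. Extend that perturbation by zero. ∎

## C Proofs for general convex regularizers

### C.1 Proof of Theorem 3

Let $\gamma_p$, $h_p$ and $\mathcal G$ be standard Gaussian scalars, vectors and a tensor, independent of each other and of $\mathcal Z$. Define
$$F(x,u)=\sum_p\langle u_p,Z_px_p\rangle+(\gamma_p-\tau)\|u_p\|\|x_p\|,$$
$$F'(x,u)=\sum_p\|x_p\|\langle h_p,u_p\rangle+\|u_p\|\langle\mathcal G_p,x_p\rangle-\tau\|u_p\|\|x_p\|.$$
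These processes have the same mean. The covariance of $F$ minus that of $F'$ is
$$\sum_p\big(\|x_p\|\|x_p'\|-\langle x_p,x_p'\rangle\big)\big(\|u_p\|\|u_p'\|-\langle u_p,u_p'\rangle\big).$$
This is nonnegative, and it vanishes if $x=x'$ or $u=u'$. So Lemma 4 applies with either variable as the minimizing one.

The event $\max_p\gamma_p\le\tau$ fails with probability at most $\varrho/3$. Also, $b$ is 1-Lipschitz by its definition.

*Success.* With probability at least $1-2\varrho/3$,
$$b(-\mathcal G)<\omega+\tau\le\sqrt{m-1}-2\tau\le\min_p\|h_p\|-\tau.$$
On this event, each nonzero $x\in\mathcal D$ has a tube $p$ with $-\langle\mathcal G_p,x_p\rangle<(\|h_p\|-\tau)\|x_p\|$. Taking $u_p=h_p/\|h_p\|$, and $u=0$ elsewhere, gives $F'(x,u)>0$.

Apply Lemma 4, minimizing over $\{x\in\mathcal D:\|x\|\ge1/l\}$ and maximizing over unit $u$. Let $l\to\infty$. With probability at least $1-2\varrho/3$, every nonzero $x\in\mathcal D$ has some $u$ with $F(x,u)>0$. If all $\gamma_p\le\tau$, this forces $\mathcal Z(x)\ne0$. By convexity, $\mathcal X^\star$ is the unique solution.

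*Failure.* Append an independent Gaussian row to each $Z_p$, and restrict $u$ to the form $u_p=(w_p,1)$ with $w_p\in\mathbb R^m$. With probability at least $1-2\varrho/3$,
$$b(\mathcal G)>\omega-\tau\ge\sqrt{m+1}+2\tau\ge\max_p\|h_p\|+\tau.$$
On this event, choose $s>\max_p\|h_p\|+\tau$ and a nonzero $x\in\mathcal D$ as in Definition 2. Since $\|u_p\|\ge1$, every $w$ satisfies
$$F'(x,u)\ge\Big(s-\max_p\|h_p\|-\tau\Big)\sum_p\|x_p\|>0.$$

Apply Lemma 4 at a level $c>0$, minimizing over $w$ in a ball and maximizing over $\mathcal D$. Let the radius tend to infinity and then $c\downarrow0$. Intersecting with $\{\max_p\gamma_p\le\tau\}$, we obtain with probability at least $1-\varrho$ that
$$\inf_w\max_{x\in\mathcal D}\big[\langle w,\mathcal Z(x)\rangle+\varphi(x)\big]>0,$$
where $\varphi$ is the linear form given by the appended rows. The set $\mathcal D$ is compact and convex. The minimax theorem gives $x\in\mathcal D$ with $\mathcal Z(x)=0$ and $\varphi(x)>0$. This $x$ is nonzero, so the program fails. ∎

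### C.2 Proof of Corollary 2

The description of $\mathcal K$ gives
$$\mathbb E\operatorname{dist}^2(\mathcal G,s\mathcal K)=r(2n-r)n_3+s^2rn_3+\sum_{k,l}\mathbb E\big(\sigma_l((P^\perp\mathcal G)^{(k)})-s\big)_+^2.\tag{20}$$

*The case $r\le n^{1/4}$.* By the Marchenko–Pastur law, the last sum has order $n^2n_3$ if $s\le(2-c)\sqrt n$. It is negligible if $s\ge(2+c)\sqrt n$. Thus $M_g=(6+o(1))rnn_3$.

Haar leverage scores are $O_\prec(r/n)$, so Assumption 1 holds w.o.p. By Bernstein's inequality, their sums over $k$ equal $\bar\lambda+o(1+\bar\lambda)$ w.o.p. Since $m\ge1$, Theorems 1 and 2 give the claim.

*The case $rn_3\ge n^{1.01}$.* Put $m_g=M_g/n^2\ge n^{0.01}$. Let $s$ minimize (20), and let $\mathcal H$ be $\mathcal G$ minus its projection onto $s\mathcal K$. Let $h$ be the support function of $\mathcal K$, which is the directional derivative of the TNN.

The derivative of (20) in $s$ is $-2\mathbb Eh(\mathcal H)$. Optimality gives $\mathbb Eh(\mathcal H)\le0$ and $s\,\mathbb Eh(\mathcal H)=0$. Since $\langle\mathcal G,\mathcal H\rangle=\|\mathcal H\|_F^2+s\,h(\mathcal H)$,
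$$\mathbb E\langle\mathcal G,\mathcal H\rangle=\mathbb E\|\mathcal H\|_F^2=M_g.$$

Over the joint randomness of $\mathcal G$ and $\mathcal X^\star$, the classes are independent. The law of $(G^{(k)},H^{(k)},E^{(k)})$ is invariant under left and right rotations. A matrix $M$ with such an invariant law has entries $O_\prec(\|M\|_F/n)$.

By (20), $s^2r\le n^2$, so $\|H^{(k)}\|_F\le\|G^{(k)}\|_F+n$. The entries of $H^{(k)}$ are therefore $O_\prec(1)$. Symmetry and Bernstein's inequality over classes give, for every $p$,
$$\|\mathcal H_p\|^2=m_g+O_\prec(\sqrt{m_g}),\qquad\langle\mathcal G_p,\mathcal H_p\rangle=m_g+O_\prec(\sqrt{m_g}).\tag{21}$$

Every $x\in\mathcal D$ satisfies $\langle\mathcal G,x\rangle\le\langle\mathcal H,x\rangle$, because $\mathcal G-\mathcal H\in s\mathcal K$. Hence
$$b(\mathcal G)\le\max_p\|\mathcal H_p\|=\sqrt{m_g}+O_\prec(1).$$

For the reverse bound, $h(\mathcal H)$ is $\sqrt{nn_3}$-Lipschitz in $\mathcal G$. Set $\sigma=n^{0.1}\sqrt{nn_3}/(rn_3)$. Then w.o.p.
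$$h(\mathcal H-\sigma\mathcal E)=h(\mathcal H)-\sigma rn_3<0,$$
so a positive multiple of $\mathcal H-\sigma\mathcal E$ lies in $\mathcal D$. Both $\sigma\|\mathcal E_p\|$ and $\sigma\langle\mathcal G_p,\mathcal E_p\rangle$ are $O_\prec(n^{-0.4})$. By (21), $b(\mathcal G)\ge\sqrt{m_g}-O_\prec(1)$.

Finally, $b(\mathcal G)-\omega\prec1$ by Gaussian concentration. Thus $\omega=(1+o(1))\sqrt{m_g}$ w.o.p., and Theorem 3 finishes the proof. ∎

## D Technical lemmas

The following published results are used without proof. All dimensions in Lemmas 1 and 2 are polynomial in $n$.

**Lemma 1** ([20, Corollary 2.2, Lemma 2.5, and the smallest singular value bounds in Section 3]). *Let $Y$ be a centered Gaussian matrix with $\|\mathbb EY^*Y\|,\|\mathbb EYY^*\|\le C$. Suppose the covariance matrix of its entries has norm at most $n^{-c}$. Then w.o.p. every unit vector $v$ satisfies*
$$\lambda_{\min}(\mathbb EY^*Y)^{1/2}-\|\mathbb EYY^*\|^{1/2}-o(1)\le\|Yv\|\le\|\mathbb EY^*Y\|^{1/2}+\|\mathbb EYY^*\|^{1/2}+o(1).$$

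**Lemma 2** (Standard Gaussian estimates). *Let $g$ be standard Gaussian.*

- *(i) (Poincaré.) For locally Lipschitz $F$ and $q\ge2$, $\|F(g)-\mathbb EF(g)\|_{L^q}\le C\sqrt q\,\big\|\|\nabla F(g)\|\big\|_{L^q}$.*
- *(ii) (Hanson–Wright.) For deterministic $M$, $g^*Mg-\operatorname{tr}M\prec\|M\|_F$.*
- *(iii) (Noncommutative Khintchine.) A centered Gaussian matrix satisfies $\|Y\|\prec\|\mathbb EY^*Y\|^{1/2}+\|\mathbb EYY^*\|^{1/2}$.*
- *(iv) (Decoupling [21, Section 4.2].) Let $F$ be bilinear or trilinear, with values in a normed space. A contraction of $F(g,\dots,g)$ is obtained by replacing two arguments by one independent copy of $g$ and averaging over that copy. After all contractions are subtracted, the remainder has $L^q$ norm at most a constant times that of $F$ evaluated at independent copies of $g$.*

**Lemma 3** (Sidorenko's inequality for trees [22]). *Let $S$ be a nonnegative $n\times n$ matrix. Consider a tree with $q$ edges whose two color classes are labeled by rows and columns. The sum over all labelings of $\prod_{\text{edges}}S_{ij}$ is at least $n\big(\sum_{ij}S_{ij}/n\big)^q$.*

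**Lemma 4** (Gordon [12]; see [13] for compact index sets). *Let $F,F'$ be continuous Gaussian processes on a product of compact sets, with equal means. Suppose*
$$\operatorname{Cov}(F(s,t),F(s',t'))\ge\operatorname{Cov}(F'(s,t),F'(s',t')),$$
*with equality whenever $s=s'$. Then for every $c$,*
$$\mathbb P\big(\min_s\max_tF>c\big)\ge\mathbb P\big(\min_s\max_tF'>c\big).$$
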